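# Optimal Model-free Feature Screening via Chatterjee's Correlation under an Arbitrary Censoring Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Survival studies with very many covariates often begin with marginal screening. We determine, for every independent censoring distribution, how accurately the symmetrized Chatterjee correlation can be estimated and how weak a signal it can screen. Under a bound on the quadratic variation of the conditional distribution functions, a new rank statistic built from risk sets satisfies a finite-sample deviation inequality that no procedure can improve beyond constants. The error exponent $n^{1-2\kappa}$ stated in earlier work for accuracy $n^{-\kappa}$ is attainable if and only if $P(C\ge t)/P(T\ge t)$ is bounded away from zero. For sure screening the optimal exponent can be much larger. Under positivity it is $\min(n^{1-\kappa},n^{2-3\kappa})$, and the range $\kappa<1/2$ extends to $\kappa<2/3$.

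## 1. Introduction

A genomic study may record tens of thousands of covariates on a few hundred patients. Penalized methods such as the LASSO (Tibshirani, 1996) become costly and unstable at this scale. Fan and Lv (2008) therefore proposed to discard covariates with weak marginal association first. They called a rule *sure* if it retains all important covariates with probability tending to one. Li et al. (2012), among others, gave model-free versions.

For a right-censored response, Zhao and Li (2012) ranked covariates by marginal Cox fits, Gorst-Rasmussen and Scheike (2013) treated single-index hazards, and Song et al. (2014) used a weighted Kendall's $\tau$.

The correlation $\xi$ of Dette et al. (2013) and Chatterjee (2021) is a natural marginal utility because it vanishes only under independence. For complete data, Chen (2020) and Deng and Zhang (2022) used it for screening. The latter obtained error exponents up to $n^{1-2\kappa}$ for signals $n^{-\kappa}$, $\kappa<1/2$, under a total variation condition. Local power was studied by Lin and Han (2023), Auddy et al. (2024) and Azadkia and Dette (2026), and efficient estimation by Dette and Han (2026) and Ngou et al. (2026), all without censoring.

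The work closest to ours is Chen, Peng and Zhou (2026). For a censored time $T$ they introduced the utility $\omega_k=\max\{\xi(X_k,T),\xi(T,X_k)\}$. Their main theorem states that, for $0\le\kappa<1/2$ and under a positivity condition on the censoring,

$$P\Big(\max_{k\le p}|\hat\omega_k-\omega_k|\ge cn^{-\kappa}\Big)\le O\big(p\exp\{-\Gamma n^{1-2\kappa}\}\big),\tag{1.1}$$

and that sure screening holds with the same exponent. Their argument uses the ranks of all survival times, which censoring hides, and it gives no rate for the bias. Examples 3 and 4 below show that, without further assumptions, no estimator satisfies (1.1) uniformly over the model.

In this paper we keep the utility $\omega_k$, construct a different estimator, and prove a sharp form of that theorem. We add a variation bound on the conditional distributions and remove the positivity condition.

First, our deviation inequality holds for every independent censoring distribution, which need not be known. Second, it tightens as $\omega_k$ decreases. Under positivity, and in particular without censoring, this gives larger screening exponents and admits weaker signals than the screening results above. Third, it is optimal for each censoring distribution and each signal level. Finally, it yields a necessary and sufficient condition for (1.1). To our knowledge these are the first minimax results for Chatterjee's correlation under censoring.

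Section 2 presents the method and the theorems, Section 3 works out examples, and Section 4 concludes. The proofs are in the Appendix.

## 2. Methodologies and main results

We observe $n$ independent copies of $(\boldsymbol x,Y,\Delta)$, where $\boldsymbol x=(X_1,\dots,X_p)^\top$, $Y=\min(T,C)$ and $\Delta=1(T\le C)$. Throughout, $T$ has a continuous survival function $S$ and each $X_k$ has a continuous distribution function $F_k$. The censoring time $C\in[0,\infty]$ is independent of $(\boldsymbol x,T)$, and its law is arbitrary. The active set $\mathcal A$ indexes the covariates on which the conditional law of $T$ given $\boldsymbol x$ depends, and $s=|\mathcal A|$.

### 2.1. The correlation $\xi$ and a sliced quadratic form

Put $U=F_k(X_k)$ and $V=S(T)$. Both are uniform on $(0,1)$, and

$$\xi(X_k,T)=6\int_0^1\sigma^2(v)\,dv,\qquad \xi(T,X_k)=6\int_0^1\tau^2(u)\,du,$$

where $\sigma^2(v)=\operatorname{Var}\{P(V\le v\mid U)\}$ and $\tau^2(u)=\operatorname{Var}\{P(U\le u\mid V)\}$.

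We estimate these variances by a weighted version of the slicing of Zhang et al. (2022). Take an ordered list of positive weights $q_i\le h/2$ with total in $[h,1]$. Moving along the list, close a slice as soon as its weight reaches $h$, and attach any remainder to the last slice. The resulting slices $I_j$ have weights $\pi_j\in[h,3h]$. Define

$$Q(z)=\sum_j\pi_j\,\frac{\sum_{i\ne l\in I_j}q_iq_lz_iz_l}{\sum_{i\ne l\in I_j}q_iq_l}.\tag{2.1}$$

### 2.2. Risk-set Chatterjee correlation screening

Call $i$ an *event* if $\Delta_i=1$. Let $R_i=\#\{l:Y_l\ge Y_i\}$. Let $W_i=\hat S(Y_i-)/R_i$ be the jump of the Kaplan–Meier estimator $\hat S$ at event $i$. These jumps are nondecreasing in time and at least $1/n$.

Fix a confidence parameter $L\in[2,n]$. Let $\mathcal I_h$ be the set of events with $\hat S(Y_i-)>h$. Call $h\in\{1/2,1/4,\dots\}$ *admissible* if

$$\sum_{i\in\mathcal I_h}W_i\ge1-h,\qquad L\max_{i\in\mathcal I_h}W_i\le h,\qquad L\sum_{i\in\mathcal I_h}W_i^3\le h^3.\tag{2.2}$$

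If no value is admissible, set $\hat\omega_k=0$. Otherwise let $\hat h$ be the smallest admissible value and put $\mathcal I=\mathcal I_{\hat h}$. We use two forms (2.1) with $h=\hat h$:

- $Q_k$ lists all subjects in the order of $X_k$, with weights $1/n$;
- $Q_T$ lists the events in $\mathcal I$ in time order, with weights $W_i$.

For $i\in\mathcal I$ and $l\le n$, define

$$y^{(i)}_l=nW_i\Big\{1(Y_l\ge Y_i)-\frac{R_i}n\Big\},\qquad e_i(x)=1(X_{ki}\le x)-\frac1{R_i}\sum_{l:\,Y_l\ge Y_i}1(X_{kl}\le x).$$

Writing $\operatorname{clip}$ for truncation to $[-1,1]$, set

$$\hat\xi_k^{\to}=6\sum_{i\in\mathcal I}W_i\operatorname{clip}Q_k(y^{(i)}),\qquad \hat\xi_k^{\leftarrow}=\frac6n\sum_{l=1}^nQ_T\{e(X_{kl})\},\qquad \hat\omega_k=\max(\hat\xi_k^\to,\hat\xi_k^\leftarrow).$$

We select $\hat{\mathcal A}=\{k:\hat\omega_k\ge\gamma\}$. The statistic uses only ranks and censoring indicators, and costs $O(n^2)$ operations per covariate.

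The $e_i(x)$ are null Schoenfeld (1982) residuals. O'Quigley and Flandre (1994) used such residuals to measure explained variation in the Cox model. Here they estimate $\tau^2$ through an identity of Efron and Johnstone (1990), and they bring in the covariates of censored subjects.

Censoring enters the theory through the nondecreasing function

$$g(v)=P\{S(C)\le v\},\qquad v\ge0.$$

For $v\le1$, this is the probability that a subject with $S(T)=v$ is uncensored. Let $h_n$ be the smallest $h\in(0,1]$ such that

$$nh\,g(h)\ge L\qquad\text{and}\qquad n^2h^3\ge L\int_h^1\frac{dv}{g(v)^2}.\tag{2.3}$$

For a signal level $w\ge0$, put

$$r_n(w)=h_n+\sup_{h_n\le v\le h_n+w}\Big\{\frac{Lv}{n\,g(v)}\Big\}^{1/2}.\tag{2.4}$$

The quadratic variation of a function $f$ is the supremum of $\sum_j\{f(t_{j+1})-f(t_j)\}^2$ over finite increasing sequences. We use the following conditions.

**(C1)** For some $B\ge1$ and all $k$, the functions $x\mapsto P(T\ge t\mid X_k=x)$ and $t\mapsto P(X_k\le x\mid T=t)$ have versions with quadratic variation at most $B$, for every $t$ and every $x$ respectively.

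**(C2)** $\min_{k\in\mathcal A}\omega_k\ge2\gamma$.

Condition (C1) allows jumps, and it holds with $B=1$ when these functions are monotone. Condition (C2) is the usual minimum signal condition.

**Theorem 2.1 (Sure screening property).** *Under (C1) there are $K,\Gamma>0$, depending only on $B$, such that for every censoring distribution, every $2\le L\le n$ and every $k$,*

$$P\{|\hat\omega_k-\omega_k|>K\,r_n(\omega_k)\}\le\alpha_n:=Kn^3e^{-\Gamma L}.\tag{2.5}$$

*Let $K_1=4K(K+2)$. If also (C2) holds with $\gamma\ge K_1h_n$, then $P(\mathcal A\subseteq\hat{\mathcal A})\ge1-s\alpha_n$.*

The same threshold controls the size of the selected model.

**Theorem 2.2 (Controlling false discoveries).** *Assume (C1) and $\gamma\ge K_1h_n$. With probability at least $1-p\alpha_n$, we have $\hat{\mathcal A}\subseteq\{k:\omega_k\ge\gamma/2\}$, and hence $|\hat{\mathcal A}|\le2\gamma^{-1}\sum_k\omega_k$.*

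For ranking, the required gap depends on the strength of the inactive covariates.

**(C3)** $\min_{k\in\mathcal A}\omega_k-w_0\ge K_1r_n(w_0)$, where $w_0=\max_{k\notin\mathcal A}\omega_k$.

**Theorem 2.3 (Ranking consistency).** *Under (C1) and (C3), $P(\min_{k\in\mathcal A}\hat\omega_k>\max_{k\notin\mathcal A}\hat\omega_k)\ge1-p\alpha_n$.*

### 2.3. Optimality

Fix $S$, the censoring distribution and $B\ge1$. Let $\mathcal P$ be the set of laws with these ingredients that satisfy (C1). The procedures in the next theorem may know all three.

**Theorem 2.4 (Lower bounds).** *Let $2\le L\le n$ and $0\le w\le1$.*

*(i) For every estimator $\tilde\omega_1$, some law in $\mathcal P$ with $\omega_1\le\max(w,h_n)$ satisfies*
$$P\{|\tilde\omega_1-\omega_1|\ge r_n(w)/400\}\ge e^{-L}/4.$$

*(ii) Let $p\ge2$. For every rule $\tilde{\mathcal A}$ that keeps at most $d$ covariates, there are a law in $\mathcal P$ and an index $k$ with*
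$$\max_{l\ne k}\omega_l\le w,\qquad\omega_k-\max_{l\ne k}\omega_l\ge r_n(w)/200,\qquad P(k\in\tilde{\mathcal A})\le(de^L/p)^{1/2}.$$
*If $w=0$, this law has $\mathcal A=\{k\}$.*

*(iii) For every rule that keeps at most $p/2$ covariates, some law in $\mathcal P$ has $\mathcal A=\{k\}$, $\omega_k=h_n/64$ and $P(k\notin\tilde{\mathcal A})\ge e^{-L}/4$.*

Multiplying $L$ by $\lambda\ge1$ multiplies $h_n$ and $r_n$ by at most $\lambda$. So Theorems 2.1 and 2.3 are optimal up to constants once $L$ exceeds a large multiple of $\log n$.

For instance, let $p\ge n$ and $\log p=o(n)$. Our procedure succeeds with $L=5\Gamma^{-1}\log p$, a choice that does not depend on $g$. By (ii) with $L=\frac14\log p$, any rule keeping $\sqrt p$ covariates can miss, with probability tending to one, a signal that is smaller only by a constant factor.

**Theorem 2.5 (The exact censoring condition).** *Fix $c>0$ and $0<\kappa<1/2$. There exist estimators satisfying (1.1) for some $\Gamma>0$, uniformly over $p$ and $\mathcal P$, if and only if*

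$$P(C\ge t)\ge\eta\,P(T\ge t)\quad\text{for some }\eta>0\text{ and all }t.\tag{2.6}$$

*In that case $\hat\omega_k$, with $L$ a small multiple of $n^{1-2\kappa}$, is such an estimator.*

Condition (2.6) is equivalent to $\inf_{0<v\le1}g(v)/v>0$. It is strictly weaker than the classical condition $\int_0^1dv/g(v)<\infty$ for the Kaplan–Meier estimator on the whole line (Gill, 1983), as $g(v)=v$ shows.

## 3. Examples

**Example 1 (Transformation models).** Let $G(T)=\beta^\top\boldsymbol x+\varepsilon$, where $G$ is strictly increasing, $\boldsymbol x$ is Gaussian, and $\varepsilon$ is independent of $\boldsymbol x$ with a log-concave density. This covers the Cox, proportional odds and log-normal models. We can write $G(T)=b_kX_k+\varepsilon_k$, with $\varepsilon_k$ log-concave and independent of $X_k$. Both families of conditional laws therefore have monotone likelihood ratio. So (C1) holds with $B=1$ for every $p$, $\beta$ and covariance matrix.

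**Example 2 (Polynomial censoring).** Let $g(v)\asymp v^\theta$ on $(0,1]$, with $\theta\ge0$. The case $\theta=0$ is positivity. In the Koziol–Green model $P(C\ge t)=S(t)^\theta$, the censoring rate is $\theta/(1+\theta)$.

We have $1-h\le\int_h^1g^{-2}\lesssim1+h^{1-2\theta}\log(e/h)$. For $L\ge\log n$ it follows that

$$h_n\asymp(L/n)^{1/(1+\theta)}+(L/n^2)^{1/3},\qquad r_n(w)\asymp\begin{cases}h_n+(w^{1-\theta}L/n)^{1/2},&\theta<1,\\ h_n,&\theta\ge1.\end{cases}$$

Solving for $L$ gives the optimal error exponents below. They are valid for $\kappa>0$ whenever the resulting power of $n$ is positive.

| Censoring | Estimation to accuracy $n^{-\kappa}$ | Sure screening of signals $n^{-\kappa}$ |
|---|---|---|
| $\theta=0$ | $n^{1-2\kappa}$ | $\min(n^{1-\kappa},n^{2-3\kappa})$ |
| $0<\theta<1$ | $n^{1-2\kappa}$ | $\min(n^{1-(1+\theta)\kappa},n^{2-3\kappa})$ |
| $\theta\ge1$ | $n^{1-(1+\theta)\kappa}$ | $n^{1-(1+\theta)\kappa}$ |

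In the Koziol–Green model, (1.1) is thus attainable exactly when the censoring rate is at most 50%. Below 50%, the screening exponent exceeds $n^{1-2\kappa}$ by a power of $n$.

**Example 3 (Limited follow-up).** Suppose $C\le t_1$ almost surely and $S(t_1)>0$. Then $h_n\ge S(t_1)$, and Theorem 2.4(i) rules out uniformly consistent estimation of $\omega_k$. This happens even if $P(t_0\le T\le C)\ge\eta$ at a horizon $t_0$, which is the condition of Chen, Peng and Zhou (2026).

Their condition does suffice for screening up to the horizon. Replace each $Y_i\ge t_0$ by an event at $t_0$ plus an independent exponential variable. The new data are a censored sample of a time $T'$ that is independent of $X_k$ exactly when $\min(T,t_0)$ is. Condition (C1) is inherited, and now $g\ge\eta$. So the first row of the table applies to $T'$.

**Example 4 (Condition (C1) cannot be dropped).** In the proof of Theorem 2.4, take no censoring, $\lambda=0$, $\ell=1/J$, random signs and all $a_j=1/4$. Then $\omega_k=1/32$ under every alternative, while $E_0\Lambda^2\le\exp\{n^2/(512J)\}$, which tends to one as $J\to\infty$. No procedure can uniformly distinguish these laws from independence. This is the phenomenon described by Bücher and Dette (2024).

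## 4. Conclusion and Discussion

The function $r_n$ in (2.4) gives the optimal order for estimation, screening and ranking with the symmetrized Chatterjee correlation under each independent censoring distribution. One rank procedure attains it without knowing that distribution. We have not optimized the constants or studied the procedure numerically. Covariate-dependent censoring, and the faster screening rates that more smoothness may allow, are outside the scope of these results.

## Appendix A. Proof of Main Theorems

Constants in $\lesssim$ and $O(\cdot)$ depend only on $B$, and $c_0$ denotes positive absolute constants. We use three standard inequalities.

- **Bernstein.** Consider a sum of independent centred terms, or a counting-process martingale started at zero. If its increments are at most $b$ in absolute value and its (predictable) variance is at most $a$, then its maximal absolute value exceeds $x$ with probability at most $2\exp[-x^2/\{2(a+bx)\}]$ (van de Geer, 1995). In particular it is $O(\sqrt{aL}+bL)$ outside probability $2e^{-L}$.
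- **Sub-exponential Bernstein.** A centred sum of $J$ independent variables with bounded sub-exponential norms is $O(\sqrt{JL}+L)$ outside probability $2e^{-L}$ (Vershynin, 2018, Theorem 2.8.1).
- **Hanson–Wright.** If the $\epsilon_l\in[-1,1]$ are independent and centred, then $|\epsilon^\top A\epsilon-E\epsilon^\top A\epsilon|\lesssim\sqrt L\|A\|_F+L\|A\|_{\rm op}$ outside probability $2e^{-L}$ (Rudelson and Vershynin, 2013).

In proving (2.5) we may assume $L\ge L_0\log n$ for a large absolute $L_0$, since otherwise $\alpha_n\ge1$ for small $\Gamma$. We may also assume $h_n<1/4$, since $|\hat\omega_k|\le6$.

Write $r=r_n$, and put $\psi(v)=L/\{ng(v)\}$ for $v\ge h_n$. This function is nonincreasing, and $L/n\le\psi\le h_n$. Directly from (2.4),

$$\sqrt{wL/n}\le r(w)\le\min\{2h_n+\sqrt{h_nw},\ 2(h_n+w)\},\tag{A.1}$$

$$\psi(v)\le r(w)^2\Big(\frac1v+\frac1{h_n+w}\Big),\qquad r(w')\le r(w)\Big\{1+\frac{(w'-w)_+}{h_n+w}\Big\}^{1/2}.\tag{A.2}$$

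Each of $\sigma^2$ and $\tau^2$ is a difference of two nondecreasing 2-Lipschitz functions, and so is 2-Lipschitz. Also $\sigma^2(v)\le v(1-v)$.

**Lemma A.1.** *Let the weights in (2.1) be nondecreasing and at most $h/L$. Write $Q(z)=z^\top Az$ with $A=(a_{il})$ symmetric, and let $a_i=\sum_la_{il}$. Then*

$$a_i\le2q_i,\qquad\|A\|_{\rm op}\le\frac{2h}L,\qquad\|A\|_F^2\le\frac4h\sum_iq_i^3,\qquad\sum_i\frac{(Az)_i^2}{q_i}\le4\sum_iq_iz_i^2.$$

*If $|m_i|\le1$ and $m$ has oscillation $o_j$ on $I_j$, then $|(Am)_i|\le2q_i(|m_i|+o_j)$ for $i\in I_j$, and*

$$\Big|Q(m)-\sum_iq_im_i^2\Big|\le h\Big(1+2\sum_jo_j^2\Big).$$

**Proof.** The denominator in (2.1) is at least $\pi_j^2/2$, so $0\le a_{il}\le2q_iq_l/\pi_j$ on $I_j$. With Cauchy–Schwarz, this gives every claim but the last.

For $i\in I_j$,
$$a_i-q_i=\frac{q_i\sum_{l\in I_j}q_l(q_l-q_i)}{\pi_j^2-\sum_{l\in I_j}q_l^2}.$$
Hence $\sum_{i\in I_j}|a_i-q_i|\le2(\max_{I_j}q-\min_{I_j}q)$. By monotonicity these bounds add up to at most $2h/L\le h$. Finally,
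$$Q(m)=\sum_ia_im_i^2-\tfrac12\sum_{i,l}a_{il}(m_i-m_l)^2,$$
and the last sum is at most $\sum_j\pi_jo_j^2\le3h\sum_jo_j^2$. ∎

We now pass to the scale $v=S(t)$. Put $Z_i=S(Y_i)$, so that $P(Z_i\le v)=vg(v)$. Define

$$N(v)=\#\{i:Z_i\le v\},\qquad\tilde S(v)=\prod_{i:\,\Delta_i=1,\ V_i>v}\{1-1/N(V_i)\}.$$

Almost surely, $R_i=N(V_i)$ and $W_i=\tilde S(V_i)/N(V_i)$ for every event. Sums with ranges such as $V_i>h_n$ run over events only.

Time runs as $v$ decreases. Then $N$ and $\tilde S$ are predictable, and events occur with intensity $N(v)/v$. Let $dM$ be the compensated counting measure of the events.

Let the grid $\mathcal G\subset[h_n,1]$ consist of $h_n$ together with the multiples of $1/n$ and the $j/n$-quantiles of $Z$ that lie in this interval. It has at most $2n+1$ points. Write $v_*$ for the largest grid point not exceeding $v$. Then $v-v_*\le1/n$ and $vg(v)-v_*g(v_*)\le1/n$, so

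$$v\le2v_*,\qquad1\le\frac{g(v)}{g(v_*)}\le1+\frac{\psi(v_*)}{Lv_*}\le2.\tag{A.3}$$

**Lemma A.2.** *There is an event $\mathcal E$ with $P(\mathcal E^c)\lesssim ne^{-c_0L}$ on which, for all $v\in[h_n,1]$,*

$$\Big|\frac{N(v)}{nvg(v)}-1\Big|\le\frac14\sqrt{\frac{\psi(v)}v},\qquad\Big|\frac{\tilde S(v)}v-1\Big|\le\frac14\sqrt{\frac{\psi(v)}v},\qquad N(v)-N(v_*)\le L.\tag{A.4}$$

*On $\mathcal E$, the value $\hat h$ exists, $\hat h\le4h_n$, and*

$$\tfrac35\psi(V_i)\le LW_i\le\tfrac53\psi(V_i)\quad(V_i\ge h_n),\qquad\sum_{V_i\le v}W_i\le\tfrac54v\quad(v\ge h_n).\tag{A.5}$$

**Proof.** The count $N(v)$ is binomial with mean at least $L$. Apply Bernstein's inequality, with $1/8$ in place of $1/4$, at the grid points and at the left limits at grid points above $h_n$. Across a grid cell the mean changes by at most one, so monotonicity gives the first bound. Each open cell has expected count at most one, which gives the third.

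As long as $N(v)>0$, comparing jumps and derivatives shows that
$$\frac{\tilde S(v)}v-1=-\int_{(v,1]}\frac{\tilde S(t)}{tN(t)}\,dM(t).$$
Insert the predictable indicator $\iota(t)=1\{\tilde S(t)\le2t,\ N(t)\ge ntg(t)/2\}$ into the integrand. Fix $v_0\in\mathcal G$ and put $b=1/\{nv_0g(v_0)\}\le1/L$. On $[v_0,1]$ the modified martingale has jumps at most $4b$ and predictable variance at most $8b$. It therefore stays within $\sqrt{Lb}/8$, outside probability $2e^{-c_0L}$.

Intersect these events over $\mathcal G$. As time advances, $\tilde S(v)/v$ has no upward jumps. It cannot reach 2 on $[h_n,1]$, because at the first such time it would be at most $9/8$. So $\iota\equiv1$ on $[h_n,1]$. The second bound follows because $vg(v)\le2v_*g(v_*)$. Since $\psi(v)\le v$ and $\sum_{V_i\le v}W_i\le\tilde S(v)$, (A.4) implies (A.5).

Let $h\in[2h_n,4h_n)$ be dyadic. We have $\tilde S(h_n)<h$. So the first requirement in (2.2) holds, and every $i\in\mathcal I_h$ has $V_i>h_n$. The second requirement then follows from (A.5). Monotonicity of $\psi$, (A.5) and (2.3) give
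$$L\sum_{\mathcal I_h}W_i^3\le\frac{25}{9L}\cdot\frac54\Big\{h_n\psi(h_n)^2+\int_{h_n}^1\psi^2\Big\}\le\frac{125}{36}\cdot\frac{1+L}L\,h_n^3\le h^3.$$
So $h$ is admissible. ∎

For $\phi\ge0$ on $(0,1]$, write $\bar\phi(v)=v^{-1}\int_0^v\phi$ and
$$[\phi]=\sum_{j\ge0}\ \sup_{2^{-j-1}\le v\le2^{-j}}\phi(v).$$
Summing over dyadic intervals and using (A.5), we get

$$\int_0^1\frac{\bar\phi(v)}v\,dv\le\int_0^1\frac{\phi(v)}v\,dv\le[\phi],\qquad\sum_{V_i>h_n}\frac{W_i\phi(V_i)}{V_i}\le\frac52[\phi]\ \text{ on }\mathcal E.\tag{A.6}$$

**Lemma A.3.** *Let $0\le\phi\le1$ be a fixed function with $[\phi]\lesssim1$, and put $w=\int_0^1\phi$. On $\mathcal E$, outside probability $2e^{-L}$,*

$$\Big|\sum_{\mathcal I}W_i\phi(V_i)-w\Big|\lesssim r(w),\qquad L\sum_{\mathcal I}W_i^2\phi(V_i)\lesssim r(w)^2.$$

**Proof.** We have $\bar\phi'=(\phi-\bar\phi)/v$ almost everywhere. Integration by parts gives, on $\mathcal E$, the familiar representation (cf. Akritas, 2000)
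$$\sum_{V_i>h_n}W_i\phi(V_i)+\tilde S(h_n)\bar\phi(h_n)-w=\int_{(h_n,1]}\iota\,\frac{\tilde S}N\,(\phi-\bar\phi)\,dM.$$
This martingale has jumps at most $4h_n/L$ and predictable variance at most $8L^{-1}\int_{h_n}^1(\phi^2+\bar\phi^2)\psi$. Since $\bar\phi\le\min(1,w/v)$, we have $\int\bar\phi^2\le2w$. By (A.2) and (A.6), the variance is $O(r(w)^2/L)$. Bernstein's inequality bounds the martingale by $O(r(w))$.

The events outside $\mathcal I$ have total weight at most $\hat h$. Those with $V_i\le h_n$ have total weight at most $\tilde S(h_n)\le5h_n/4$. This proves the first claim. By (A.1) it also gives $\sum_{\mathcal I}W_i\phi(V_i)\lesssim h_n+w$.

Finally, (2.2), (A.2), (A.5) and (A.6) give
$$L\sum_{\mathcal I}W_i^2\phi(V_i)\lesssim\hat hh_n+r(w)^2\Big\{[\phi]+\frac{\sum_{\mathcal I}W_i\phi(V_i)}{h_n+w}\Big\}\lesssim r(w)^2.\qquad∎$$

**Lemma A.4.** *On $\mathcal E$, outside probability $O(n^3e^{-L})$, we have $|\hat\xi_k^\leftarrow-\xi(T,X_k)|\lesssim r(\omega_k)$.*

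**Proof.** Fix $u\in[0,1]$. Put
$$f(v)=P(U\le u\mid V=v),\qquad D=f-\bar f,\qquad\nu(v)=\frac1v\int_0^v\{f(t)-\bar f(v)\}^2dt.$$

**Step 1: the population residual.** Since $(v\bar f^2)'=f^2-D^2$, we obtain the Efron–Johnstone identity $\int_0^1D^2=\tau^2(u)$. Since $\bar f(v)=\int_0^1f(tv)\,dt$, the function $D$ has quadratic variation at most $4B$.

Let $b_j$ be the oscillation of $f$ on $[2^{-j-1},2^{-j}]$, so that $\sum_j b_j^2\le B$. For $v$ in that interval and $t\le v$,
$$|f(t)-f(v)|\le\sum_{m\ge0}b_{j+m}1(t\le2^{-j-m}).$$
Minkowski's inequality gives
$$\{D(v)^2+\nu(v)\}^{1/2}=\Big[\frac1v\int_0^v\{f(t)-f(v)\}^2dt\Big]^{1/2}\le\sum_{m\ge0}2^{(1-m)/2}b_{j+m}.$$
By Young's convolution inequality, $[D^2+\nu]\le24B$. In particular Lemma A.3 applies to $\phi=D^2$, with $w=\tau^2(u)$.

**Step 2: the risk-set means.** Let $\chi_l=1(U_l\le u)$ and $f_l=E(\chi_l\mid Z_l,\Delta_l)$. By independent censoring, $f_l=E\{f(V_l)\mid Z_l,\Delta_l\}$, which equals $f(V_l)$ for an event. Define $\rho$ by
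$$N(v)\rho(v)=\sum_l1(Z_l\le v)\{f_l-\bar f(v)\}.$$
The summands are independent, centred and bounded by one. By Jensen's inequality their variance is at most $g(v)v\nu(v)$. So, outside probability $O(ne^{-L})$,
$$|N(v)\rho(v)|\lesssim\{Ln\,g(v)v\nu(v)\}^{1/2}+L\qquad(v\in\mathcal G).$$

On $\mathcal E$, passing from $v_*$ to $v$ changes $N\rho$ by at most $L+N(v_*)/(nv_*)\le L+2$. Also $g(v)v\nu(v)$ is nondecreasing. The bound therefore holds on all of $[h_n,1]$, and
$$\rho(v)^2\lesssim\frac{\psi(v)}v\Big\{\nu(v)+\frac{h_n}v\Big\}.$$

Write $\rho_i=\rho(V_i)$ and $D_i=D(V_i)$. Use (A.5), and (A.6) with $\phi(v)=\nu(v)+(h_n/v)1(v\ge h_n)$. This gives $\sum_{V_i>h_n}\rho_i^2\lesssim L$. The remaining events have total weight $O(h_n)$, and $|\rho_i|,|D_i|\le1$. Hence (2.2), Cauchy–Schwarz and Lemma A.3 give

$$\sum_{\mathcal I}W_i\rho_i^2\lesssim h_n,\qquad\sum_{\mathcal I}W_i|D_i\rho_i|\lesssim r(\tau^2(u)).\tag{A.7}$$

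Let $A$ be the matrix of $Q_T$, and put $\mu_i=D_i-\rho_i$. The slice oscillations $o_j$ of $(D_i)$ satisfy $\sum_j o_j^2\le4B$, so $\sum_j\pi_jo_j^2\lesssim h_n$. By Lemma A.1,
$$|Q_T(\rho)|\le2\sum W_i\rho_i^2,\qquad|\rho^\top AD|\le2\sum W_i|D_i\rho_i|+2\Big(\sum W_i\rho_i^2\sum\pi_jo_j^2\Big)^{1/2},$$
$$L\|A\mu\|^2\lesssim L\sum W_i^2D_i^2+\hat h\sum\pi_jo_j^2+\hat h\sum W_i\rho_i^2.$$
Also $Q_T(D)=\sum W_iD_i^2+O(h_n)$. Together with (A.7) and Lemma A.3, these bounds give

$$|Q_T(\mu)-\tau^2(u)|+\sqrt L\,\|A\mu\|\lesssim r(\tau^2(u)).\tag{A.8}$$

**Step 3: the noise.** The residual vector is $e=H\chi$, where $H_{il}=1(l=i)-1(Y_l\ge Y_i)/R_i$. If event $i$ precedes event $i'$, then row $i$ is constant on the support of row $i'$, and row $i'$ sums to zero. So the rows are orthogonal. They have length at most one, whence $\|H\|_{\rm op}\le1$. For $i\ne i'$ we also have $\sum_l|H_{il}H_{i'l}|\le2/\max(R_i,R_{i'})$.

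Condition on all $(Z_l,\Delta_l)$. This fixes $A$, $H$ and $\mu$, and the variables $\epsilon_l=\chi_l-f_l$ are independent and centred. Since $e=\mu+H\epsilon$,
$$Q_T(e)=Q_T(\mu)+2\epsilon^\top H^\top A\mu+\epsilon^\top H^\top AH\epsilon.$$
Outside probability $2e^{-L}$, Hoeffding's inequality bounds the middle term by $O(\sqrt L\|A\mu\|)$.

The matrix $A$ has zero diagonal and the $R_i$ are distinct. So the conditional mean of the last term has absolute value at most
$$\sum_{\mathcal I}W_i/R_i\le\hat h(1+\log n)/L\le\hat h.$$
By Hanson–Wright, its deviation from that mean is $O(\sqrt L\|A\|_F+L\|A\|_{\rm op})$ outside probability $2e^{-L}$. This is $O(\hat h)$ by Lemma A.1 and (2.2). With (A.8), we obtain

$$|Q_T(e)-\tau^2(u)|\lesssim r(\tau^2(u)).\tag{A.9}$$

**Step 4: averaging over $u$.** Apply (A.9) at all multiples of $n^{-2}$ in $[0,1]$. An interval of length $n^{-2}$ contains $j$ or more of the $U_l$ with probability at most $n^{-j}$. So, outside probability $n^2e^{-L}$, each cell of this grid contains at most $L/\log n$ of them.

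Changing one $\chi_l$ changes $Q_T(e)$ by at most $4\sum_iW_i|H_{il}|\le4\hat h(2+\log n)/L$. Thus $Q_T(e)$ varies by $O(\hat h)$ over a cell. Since $\tau^2$ is Lipschitz, (A.9) holds for all $u$ simultaneously.

Let $w=\int\tau^2\le\omega_k$. Outside probability $2e^{-L}$, Bernstein's inequality and (A.1) give $n^{-1}\sum_l\tau^2(U_l)=w+O(r(w))\lesssim h_n+w$. By (A.2),
$$\frac1n\sum_lr(\tau^2(U_l))\le r(w)\Big\{1+\frac{n^{-1}\sum_l\tau^2(U_l)}{h_n+w}\Big\}\lesssim r(w).$$
Averaging (A.9) over $u=U_1,\dots,U_n$ completes the proof. ∎

**Lemma A.5.** *On $\mathcal E$, outside probability $O(n^3e^{-c_0L})$, we have $|\hat\xi_k^\to-\xi(X_k,T)|\lesssim r(\omega_k)$.*

**Proof. Step 1: a fixed width and time.** Fix a dyadic $h\in[L/n,1/2]$ and a point $v\in\mathcal G$ with $\psi(v)\le4h$. In this step $g,\psi,\sigma$ denote values at $v$. Let $Q(z)=z^\top Az$ be the form with width $h$ and weights $1/n$, in the order of $X_k$. It has $J\le1/h$ slices, and their sizes satisfy $n_jg\ge nhg\ge L/4$.

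Put
$$z_l=1(Z_l\le v)/g-v,\qquad m_l=P(V_l\le v\mid U_l)-v,\qquad\epsilon=z-m.$$
Given $U_1,\dots,U_n$, the $\epsilon_l$ are independent and centred, with $|\epsilon_l|\le1/g$ and variance at most $1/g$.

Lemma A.1 and (C1) give $Q(m)=n^{-1}\sum m_l^2+O(h)$. Outside probability $4e^{-L}$, Bernstein's inequality and Lemma A.1 give
$$\frac1n\sum_l m_l^2=\sigma^2+O(\sigma\sqrt\psi+\psi),\qquad|\epsilon^\top Am|\lesssim\Big(\frac\psi n\sum_l m_l^2\Big)^{1/2}+\psi\lesssim\sigma\sqrt\psi+\psi.$$

For the remaining term, write
$$\epsilon^\top A\epsilon=\frac1{ng}\sum_j\frac{n_j}{n_j-1}(\beta_j^2-\beta_j'),\qquad\beta_j=\sqrt{\frac g{n_j}}\sum_{I_j}\epsilon_l,\qquad\beta'_j=\frac g{n_j}\sum_{I_j}\epsilon_l^2.$$
Conditionally on the $U_l$, we have $E\beta_j^2=E\beta_j'\le1$. The summands of $\beta_j$ are bounded by $2/\sqrt L$. Hence $E\beta_j^4\lesssim1$, and $P(|\beta_j|>x)\le2e^{-x^2/6}$ for $x\le\sqrt L$.

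So the variables $\min(\beta_j^2,L)$ are independent with bounded sub-exponential norms. Outside probability $2Je^{-L/6}$ they equal the $\beta_j^2$. By Cauchy–Schwarz, the truncation changes each mean by $O(e^{-L/12})=O(1/n)$. The sum $\sum_j\beta'_j$ consists of independent terms in $[0,4/L]$ with total mean at most $J$. The two Bernstein inequalities now give $|\epsilon^\top A\epsilon|\lesssim(\sqrt{JL}+L)/(ng)$.

Thus, outside probability $O(ne^{-c_0L})$,

$$|Q(z)-\sigma^2|\lesssim h+\sigma\sqrt\psi+\psi/\sqrt{Lh}.\tag{A.10}$$

On the same event, $|\sum_{I_j}\epsilon_l|\le\sqrt{Ln_j/g}\le2n_j$. Since $|z_l|\le\epsilon_l+2$, this gives $\sum_{I_j}|z_l|\le4n_j$. Take a union bound over the $O(n\log n)$ pairs $(h,v)$.

**Step 2: the event times.** Let $i\in\mathcal I$ with $V_i>h_n$, and put $v=(V_i)_*$. By (A.3), (A.5) and (2.2), we have $\psi(v)\le2\psi(V_i)\le4\hat h$. So Step 1 applies to $(\hat h,v)$.

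Put $z'_l=1(Z_l\le V_i)/g(v)-v$ and $\delta_j=\sum_{I_j}|z'_l-z_l|$. By (A.4), $\sum_j\delta_j\le L/g(v)=n\psi(v)$, and in particular $\delta_j\le4n_j$. Hence
$$|Q_k(z')-Q_k(z)|\le\frac1n\sum_j\frac{8n_j\delta_j+\delta_j^2}{n_j-1}\lesssim\psi(v).$$

By (A.4), the average $\bar z'$ of the $z'_l$ satisfies $\bar z'^2\lesssim\psi(v)$. The matrix of $Q_k$ has all row sums equal to $1/n$, so
$$Q_k(y^{(i)})=\{nW_ig(v)\}^2\{Q_k(z')-\bar z'^2\}.$$
The first factor is $1+O(\sqrt{\psi(V_i)/V_i})$ by (A.3) and (A.4). Now use (A.10), the bound $\sigma^2(V_i)\le V_i$, the Lipschitz property of $\sigma^2$, and (A.5). They give
$$|Q_k(y^{(i)})-\sigma^2(V_i)|\lesssim\hat h+\sigma(V_i)\sqrt{LW_i}+W_i\sqrt{L/\hat h}.$$
Clipping cannot increase the left side.

**Step 3: summation.** Events with $V_i\le h_n$ contribute $O(h_n)$ because of the clipping. By Cauchy–Schwarz,
$$\Big|\frac{\hat\xi_k^\to}6-\sum_{\mathcal I}W_i\sigma^2(V_i)\Big|\lesssim h_n+\Big\{L\sum_{\mathcal I}W_i^2\sigma^2(V_i)\Big\}^{1/2}+\Big\{\frac L{\hat h}\sum_{\mathcal I}W_i^3\Big\}^{1/2}.$$
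The last term is at most $\hat h$ by (2.2). Since $[\sigma^2]\le2$, Lemma A.3 with $\phi=\sigma^2$ finishes the proof. ∎

**Proof of Theorem 2.1.** Lemmas A.2, A.4 and A.5 give (2.5). Whenever $|\hat\omega_k-\omega_k|\le Kr(\omega_k)$ and $\gamma\ge K_1h_n$, (A.1) gives

$$|\hat\omega_k-\omega_k|\le\omega_k/4+K(K+2)h_n\le(\omega_k+\gamma)/4.\tag{A.11}$$

So $\omega_k\ge2\gamma$ implies $\hat\omega_k\ge\gamma$. Take a union bound over $\mathcal A$. ∎

**Proof of Theorem 2.2.** With probability at least $1-p\alpha_n$, (A.11) holds for all $k$. Then $\hat\omega_k\ge\gamma$ implies $\omega_k\ge3\gamma/5$. ∎

**Proof of Theorem 2.3.** Let $k\in\mathcal A$ and $l\notin\mathcal A$. Put $x=\omega_k-w_0$ and $r_0=r(w_0)$. By (A.1) and (A.2), $r(\omega_k)\le r_0+\sqrt{2r_0x}$. On the event that all $p$ errors obey the bound in (2.5),
$$\hat\omega_k-\hat\omega_l\ge x-2Kr_0-K\sqrt{2r_0x}\ge x/2-K(K+2)r_0>0.\qquad∎$$

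**Proof of Theorem 2.4.** We use two-point comparisons and the random-sign method of Ingster and Suslina (2003). The reductions on $L$ and $h_n$ made for (2.5) are not assumed here.

**Step 1: the laws.** Take $J$ cells $((j-1)\ell,j\ell]$ with $J\ell\le1$. Let $\varphi_j$ equal $1$ on the left half of cell $j$, $-1$ on its right half, and $0$ elsewhere.

Each $X_l$ will be uniform on $(-1,1)$, with sign $s_l$ and with $|X_l|$ independent of everything else. Suppose $E(s_l\mid V)=q(V)$ with $q=\sum_jb_j\varphi_j$. Then
$$P(X_l\le x\mid V=v)=F_l(x)-\tfrac12(1-|x|)q(v),\qquad P(V\le v\mid X_l)=v+s_l\int_0^vq.$$
Integration gives $\xi(T,X_l)=\frac\ell2\sum b_j^2$ and $\xi(X_l,T)=\frac{\ell^3}2\sum b_j^2$. So $\omega_l=\frac\ell2\sum b_j^2$. The quadratic variation of $q$ is at most $8\sum b_j^2$. Hence (C1) holds with $B=1$ if $\sum b_j^2\le1/2$, as will be the case below.

Many informative covariates could reveal a censored survival time. To prevent this we route their dependence through one latent sign $\zeta$. Let $\lambda\in\{0,1/2\}$. Under $P_0$, the vector $(V,\zeta,s_1,\dots,s_p)$ has density
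$$\{1+\lambda\zeta\varphi_1(v)\}\prod_l(1+\lambda\zeta s_l)$$
with respect to the uniform law. Under $P_{k,\varepsilon}$ this density is multiplied by

$$1+\frac{s_k\sum_j\varepsilon_ja_j\varphi_j(v)}{\{1+\lambda\zeta\varphi_1(v)\}(1+\lambda\zeta s_k)},\qquad0\le a_j\le\tfrac14,\quad\varepsilon_j=\pm1.\tag{A.12}$$

This is a probability density with the required margins. Under $P_0$, every covariate has $q=\lambda^2\varphi_1$. Under $P_{k,\varepsilon}$ only the $k$th changes, to $q=\lambda^2\varphi_1+\sum_j\varepsilon_ja_j\varphi_j$.

Enlarge the data by revealing $C$ and $\zeta$. Also reveal $T$, unless $V$ lies in a cell with $j\ell<S(C)$. In that exceptional case the subject is censored, so the original data are a function of the enlarged data.

Each $\varphi_j$ integrates to zero over its cell. So the likelihood ratio of one observation is $1$ when $T$ is hidden and is (A.12) otherwise. A subject in cell $j$ is revealed with probability $g_j=g(j\ell)$.

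Let $\bar P_k$ be the sample law under the alternative, averaged over $\varepsilon$ when the signs are random. Let $\Lambda$ be its likelihood ratio with respect to $P_0$.

**Step 2: the parameters.**

*Case 1: $r(w)>3h_n$.* Choose $v\in[h_n,h_n+w]$ with $\sqrt{v\psi(v)}>\max\{2h_n,r(w)/3\}$. Since $\psi\le h_n$, we have $v>4h_n$, and so $v\le4w/3$. Take
$$\lambda=\tfrac12,\qquad J=1,\qquad\ell=\min(v,1)\ge v/2,\qquad\varepsilon_1=1,\qquad a_1=\tfrac14\sqrt{\psi(v)/v}.$$
All utilities are at most $\ell/8\le w$. The alternative raises $\omega_k$ by at least $\ell a_1/4\ge r(w)/96$. Since $g_1=g(v)$,
$$E_0\Lambda^2=\big(1+\tfrac{16}9g_1\ell a_1^2\big)^n\le e^{L/9}.$$

If instead $r(w)\le3h_n$, which includes $w=0$, take $\lambda=0$ and $\ell=h_n/2$. One of the inequalities in (2.3) fails at $\ell$. This gives two further cases.

*Case 2: $n\ell g(\ell)<L$.* Take $J=1$, $\varepsilon_1=1$ and $a_1=1/4$. Then $E_0\Lambda^2=(1+\ell g_1/16)^n\le e^{L/16}$.

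*Case 3: $n\ell g(\ell)\ge L$ and $n^2\ell^3<L\int_\ell^1g^{-2}$.* Take $J=\lfloor1/\ell\rfloor$ and independent uniform signs $\varepsilon_j$. Put $\Sigma=\sum_jg_j^{-2}$ and $a_j^2=g_j^{-2}/(16\Sigma)$. By monotonicity, $\Sigma\ge\ell^{-1}\int_\ell^1g^{-2}>n^2\ell^2/L$. With $\varepsilon'$ an independent copy of $\varepsilon$,
$$E_0\Lambda^2=E\Big(1+\ell\sum_jg_ja_j^2\varepsilon_j\varepsilon_j'\Big)^n\le\exp\Big(\frac{n^2\ell^2}2\sum_jg_j^2a_j^4\Big)=\exp\Big(\frac{n^2\ell^2}{512\Sigma}\Big)\le e^L.$$

In Cases 2 and 3, every alternative has $\mathcal A=\{k\}$ and $\omega_k=h_n/64\ge r(w)/192$. All other utilities are zero.

**Step 3: parts (i) and (ii).** In every case, Cauchy–Schwarz gives $\bar P_k(\mathcal B)^2\le e^LP_0(\mathcal B)$ for each event $\mathcal B$.

For (i), take $k=1$. Let $\mathcal B$ be the event that $\tilde\omega_1$ exceeds the midpoint of the null and alternative values of $\omega_1$. Either $\bar P_1(\mathcal B^c)\ge1/2$ or $P_0(\mathcal B)\ge e^{-L}/4$.

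For (ii), choose $k$ with $P_0(k\in\tilde{\mathcal A})\le d/p$, and let $\mathcal B=\{k\in\tilde{\mathcal A}\}$. In both parts, a bound for the mixture holds for at least one of its components.

**Step 4: part (iii).** Take $w=0$. We bound the divergence $\mathrm{KL}=-E_0\log\Lambda$. In Case 2 it equals $-\frac12n\ell g_1\log(15/16)\le L/2$.

In Case 3, let $N_j$ count the revealed subjects in cell $j$, and let $M_j$ be the sum of $s_k\varphi_j(V)$ over them. Under $P_0$ and given $N_j$, this is a sum of $N_j$ independent uniform signs. We have
$$\Lambda=\prod_j(1-a_j^2)^{N_j/2}\cosh(M_j\operatorname{artanh}a_j).$$
Use $\operatorname{artanh}a\ge a$, $\log\cosh x\ge x^2/2-x^4/12$ and $\log(1-a^2)\ge-a^2-a^4$. Since $E_0N_j=n\ell g_j\ge1$, we get
$$\mathrm{KL}\le\sum_ja_j^4E_0N_j^2\le2n^2\ell^2\sum_jg_j^2a_j^4\le L/2.$$

Choose $k$ such that $\mathcal B=\{k\notin\tilde{\mathcal A}\}$ has $P_0(\mathcal B)\ge1/2$. The data processing inequality gives $P_0(\mathcal B)\log\{1/\bar P_k(\mathcal B)\}\le\mathrm{KL}+\log2$. Hence $\bar P_k(\mathcal B)\ge e^{-L}/4$. ∎

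**Proof of Theorem 2.5.** For $0<v<1$ we have $g(v)=P(C\ge t_v)$, where $t_v=\min\{t:S(t)=v\}$. Also $P(C\ge t)\ge g(v)$ whenever $v<S(t)$. So (2.6) is equivalent to $g(v)\ge\eta v$ on $(0,1]$.

Suppose this holds. Then (2.3) gives $h_n\le\sqrt{L/(\eta n)}$, and so $r(1)\le3\sqrt{L/(\eta n)}$. Apply (2.5) with $L=\eta\{c/(4K)\}^2n^{1-2\kappa}$ and take a union bound over $k$. The factor $n^3$ is absorbed into the exponential, which proves (1.1).

Conversely, suppose (1.1) holds, and take $p=1$ and $L=\Gamma n^{1-2\kappa}/2$. For large $n$ the right side of (1.1) is below $e^{-L}/4$. Theorem 2.4(i) then forces $r(1)\le400cn^{-\kappa}$. Hence $h_n\to0$, and $v/g(v)\le2(400c)^2/\Gamma$ on $[h_n,1]$. Letting $n\to\infty$ gives (2.6). ∎
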